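# A Short Proof of the Adaptive Sequence-Greedy Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that recommends items one after another must choose their order while it is still learning about the user. Mitrovic, Kazemi, Feldman, Krause and Karbasi (2019) modeled this task by a weakly adaptive submodular function on the edges of a directed graph. Their main theorem gives a greedy policy the approximation ratio $\gamma/(2d_{\mathrm{in}}+\gamma)$. We prove this theorem from one conditional expectation identity and one injection from optimal vertices to greedy vertices. The proof is self-contained and also handles a self-loop that the original count omits. Small examples show that the ratio can be attained and that the conventions under which we state the theorem are necessary.

## 1 Introduction

Order and feedback both matter in many learning problems. Consider a service that recommends online courses. A course is worth more when it follows its prerequisite, and a student's reaction to one course changes what should be offered next.

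Tschiatschek et al. (2017) described such order effects by a directed graph, in which a sequence of vertices earns a submodular function of the edges that it orders correctly. Mitrovic et al. (2018) analyzed a greedy algorithm for general graphs and hypergraphs. Mitrovic et al. (2019) added random states and weak submodularity, and obtained the ratio $\gamma/(2d_{\mathrm{in}}+\gamma)$. Theirs is the only proof of that result we know of. It tracks a different mixture of the greedy and optimal solutions at every round, pads the run with dummy rounds, and ends with a summation by parts. Along the way it uses five lemmas, a corollary and three observations.

The closest work in method is the analysis of adaptive greedy policies on $p$-independence systems by Golovin and Krause (2011b). We borrow two of their tools and prove both again: writing a policy's value as a sum of conditional gains, and running one policy after another. Their theorem assumes exact adaptive submodularity and an independence system, and its proof imports a decomposition of the optimum from Calinescu et al. (2011), which goes back to Jenkyns (1976). We need no such decomposition. Our injection is the trivial, equal-cardinality case of the familiar exchange between matroid bases (Brualdi, 1969), applied to vertices even though the objective is defined on edges.

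**Other Related Work.** Charging the optimum to greedy steps is classical (Fisher et al., 1978). Adaptive submodularity is due to Golovin and Krause (2011a), and weak submodularity to Das and Kempe (2011). Under a matroid constraint, greedy achieves $\gamma/(1+\gamma)$ if individual marginal gains grow by at most a factor $1/\gamma$ (Gong et al., 2021), while the Das–Kempe condition alone gives it no constant ratio (Feldman and Ward, 2026). The definition of Mitrovic et al. (2019) contains a bound of the first kind, and that bound is all we use. Later work on sequences includes robust (Shi et al., 2023) and cascade (Tang and Yuan, 2020) variants.

**Our Contributions.**

- In Section 2, we recall the model and make explicit what a policy observes.
- In Section 3, we state the guarantee and its hypergraph version, outline the argument, and discuss tightness.
- In Appendices B.1 and B.2, we give the complete proof of the main theorem. Its two ideas are to match vertices instead of tracking edge sets, and to exchange the last greedy round for the first optimal vertex.

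## 2 Adaptive Sequence Submodularity

Let $G=(V,E)$ be a finite directed graph with largest in-degree $d_{\mathrm{in}}$. Self-loops are allowed and count toward the in-degree. A sequence $\sigma$ of distinct vertices, which we also treat as a set, **induces** the edges
$$E(\sigma)=\{(\sigma_i,\sigma_j)\in E : i\le j\}.$$

A random **realization** $\Phi$ gives each vertex a state from a finite set, with arbitrary correlations. The state of an edge is a function of the states of its endpoints, and $\Phi^E$ lists the edge states. The value of $\sigma$ is $f(\sigma,\Phi)=h(E(\sigma),\Phi^E)$ for a function $h\ge 0$. For a set $A$ of edges and vertices, we abbreviate $h(A\cap E,\Phi^E)$ to $h(A)$.

Mitrovic et al. (2019) identify vertex realizations with edge realizations. Their definitions and proofs condition on edge states, while their worked example conditions on vertex states. To cover both readings, fix the set of **observable items** to be either $\Omega=E$ or $\Omega=E\cup V$. A sequence $\sigma$ reveals the states of the items of $\Omega$ that lie in $E(\sigma)\cup\sigma$.

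A **policy** $\pi$ builds a sequence of at most $k$ vertices, basing each choice on the states revealed so far. Its expected value is $f_{\mathrm{avg}}(\pi)$.

A **partial realization** $\psi$ assigns states to a set $\operatorname{dom}(\psi)\subseteq\Omega$. We write $\Phi\sim\psi$ if $\Phi$ agrees with $\psi$, and consider only those $\psi$ for which this has positive probability. We write $\psi\subseteq\psi'$ if $\psi'$ extends $\psi$. Let
$$\Delta(A\mid\psi)=\mathbb E\big[h(\operatorname{dom}(\psi)\cup A)-h(\operatorname{dom}(\psi))\;\big|\;\Phi\sim\psi\big].$$

**Definition 1.** The function $f$ is **weakly adaptive sequence submodular** with parameter $\gamma>0$ if, for all $A\subseteq E$ and $\psi\subseteq\psi'$,
$$\Delta(A\mid\psi')\le\frac1\gamma\sum_{e\in A}\Delta(e\mid\psi).$$

**Definition 2.** The function $f$ is **adaptive monotone** if $\Delta(e\mid\psi)\ge0$ for all $e\in E$ and all $\psi$.

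## 3 Adaptive Sequence-Greedy Policy and Theoretical Results

Call an edge $(u,v)$ **valid** if $v$ is not in the current sequence. The policy of Mitrovic et al. (2019) is the following.

> **Algorithm 1: Adaptive Sequence-Greedy policy $\pi$**
>
> Start with the empty sequence $\sigma$. While $|\sigma|\le k-2$ and a valid edge exists, perform a **round**:
>
> 1. Choose a valid edge $(u,v)$ maximizing $\Delta((u,v)\mid\psi)$, where $\psi$ records the states revealed by $\sigma$. Break ties arbitrarily.
> 2. Append $u$ if $u\ne v$ and $u\notin\sigma$. Then append $v$.
> 3. Observe the newly revealed states.
>
> Return $\sigma$.

**Theorem 1** (Mitrovic et al., 2019). *Let $f$ be adaptive monotone and weakly adaptive sequence submodular with parameter $\gamma$, and let $k\ge2$. For every policy $\pi^*$,*
$$f_{\mathrm{avg}}(\pi)\ge\frac{\gamma}{2d_{\mathrm{in}}+\gamma}\,f_{\mathrm{avg}}(\pi^*).$$

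The idea is to stop $\pi$ just before its last round and then run $\pi^*$. The first vertex of $\pi^*$ brings at most a self-loop, which is worth no more than the omitted round. Every other vertex with incoming edges is matched to a distinct greedy vertex, and to itself if greedy also chose it. Its incoming edges were then valid when its partner was appended. A round appends at most two vertices, so it pays for at most $2d_{\mathrm{in}}$ edges.

The original proof ignores the first self-loop when it bounds the number of optimal edges by $(k-1)d_{\mathrm{in}}$. It also uses $\lceil k/2\rceil$ rounds, although the budget may allow only $\lfloor k/2\rfloor$. Our argument needs neither count.

A similar argument applies to hypergraphs, with the conventions of Mitrovic et al. (2018). A hyperedge is a nonempty sequence of at most $r$ distinct vertices, and $\sigma$ induces it if it is a subsequence of $\sigma$. It counts toward the in-degree of each of its vertices but the first, and a self-loop counts toward its only vertex. A hyperedge $e$ is valid if the restriction of $\sigma$ to the vertices of $e$ is a proper prefix of $e$. While $|\sigma|\le k-r$ and a valid hyperedge exists, the greedy policy $\pi'$ chooses one of largest gain and appends its missing vertices in order.

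**Theorem 2.** *Let $f$ satisfy Definitions 1 and 2 on a hypergraph, and let $k\ge r$. If every hyperedge has exactly $r$ vertices, or if $r$ divides $k$, then for every policy $\pi^*$,*
$$f_{\mathrm{avg}}(\pi')\ge\frac{\gamma}{r\,d_{\mathrm{in}}+\gamma}\,f_{\mathrm{avg}}(\pi^*).$$

Both proofs are in Appendix B.

**Tightness and Scope.** The original statement of Theorem 1 leaves two conventions implicit, and it is false without either one. The first is $k\ge2$. For $k=1$, Algorithm 1 selects nothing, so a single self-loop with $h(A)=|A|$ is a counterexample. The second is that Definitions 1 and 2 refer to the same observations as the policies. This is part (b) below, proved in Appendix C. Part (c) shows that the hypergraph bound, which Mitrovic et al. (2019) state without a condition on $k$ or on the hyperedge sizes, needs one.

**Proposition 3.**

- (a) *For every $\gamma\in(0,1]$, Theorem 1 can hold with equality on an instance with $d_{\mathrm{in}}=1$.*
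- (b) *If $\pi^*$ observes vertex states but Definitions 1 and 2 are assumed only for $\Omega=E$, then Algorithm 1 has no constant ratio, even for $\gamma=d_{\mathrm{in}}=1$.*
- (c) *The bound of Theorem 2 can fail when neither of its two alternative conditions holds.*

## 4 Conclusion

Whether Adaptive Sequence-Greedy may choose an edge depends only on the vertex at which the edge ends. Its guarantee therefore follows from matching optimal vertices to greedy vertices in each realization. Probability enters only through the identity that turns values into sums of conditional gains.

## Appendix A: Table of Notations

| Symbol | Meaning |
|---|---|
| $\sigma,\ \sigma^*$ | Output sequences of the greedy policy and of $\pi^*$ |
| $T$ | Number of greedy rounds, which may be random |
| $\psi_s$ | States revealed before greedy round $s$ |
| $g_s$ | Largest value of $\Delta(e\mid\psi_s)$ among edges valid at the start of round $s$ |
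| $\pi^-$ | The policy $\pi$ stopped just before its last round |
| $\rho@\rho'$ | Run $\rho$, then run $\rho'$ from its beginning |

## Appendix B: Proofs

### B.1 Values as Sums of Gains

By conditioning on any coin tosses, we may assume that all policies are deterministic.

A **procedure** $\rho$ picks items of $\Omega$ one at a time and observes their states. Its earlier picks and their states determine whether it continues and what it picks next. The **gain** of a pick $x$ is $\Delta(x\mid\psi)$, where $\psi$ records all earlier picks. Vertices have gain $0$, and edges have non-negative gain by Definition 2. Let $f_{\mathrm{avg}}(\rho)$ be the expected value of $h$ on the final set of picks.

**Lemma 1.** *For every procedure $\rho$,*
$$f_{\mathrm{avg}}(\rho)=\mathbb E[h(\varnothing)]+\mathbb E[\text{total gain of }\rho].$$

*Proof.* Fix a possible history of $i-1$ picks and their states, recorded by $\psi$, after which $\rho$ picks $x$. This history occurs exactly when $\Phi\sim\psi$, because each pick is determined by the states seen before it. Conditioned on the history, the $i$-th increment of $h$ therefore has mean $\Delta(x\mid\psi)$. Average over histories and sum over $i$. ∎

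Let $\rho@\rho'$ be the procedure that runs $\rho$ and then, in a **second phase**, runs $\rho'$ from its beginning. When $\rho'$ asks for an item already picked, it is given the known state and no new pick is made. The procedures $\rho@\rho'$ and $\rho'@\rho$ end with the same set. Since gains are non-negative, Lemma 1 gives
$$f_{\mathrm{avg}}(\rho')\le f_{\mathrm{avg}}(\rho'@\rho)=f_{\mathrm{avg}}(\rho@\rho')=f_{\mathrm{avg}}(\rho)+\mathbb E[\text{second-phase gain of }\rho@\rho'].\tag{1}$$

We view a policy as a procedure that picks the items revealed by each step one at a time. This is possible because the sequence alone determines which items are revealed. A step first picks a newly induced edge if there is one, then its new observable vertices, and then its other new edges. A greedy round starts with the edge it chose, so the first pick of round $s$ has gain $g_s$.

### B.2 Proof of Theorem 1

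If $E=\varnothing$, all policies have the same value. Otherwise, since $k\ge2$, the policy $\pi$ performs $T\ge1$ rounds. Let $\pi^-$ be $\pi$ stopped just before its last round. This is a procedure: the stopping tests of Algorithm 1 depend only on the sequence, so a round is known to be the last as soon as its edge is chosen. By Lemma 1 and the non-negativity of $h$ and of all gains,
$$\mathbb E\Big[\sum_{s=1}^T g_s\Big]\le f_{\mathrm{avg}}(\pi)\qquad\text{and}\qquad f_{\mathrm{avg}}(\pi^-)+\mathbb E[g_T]\le f_{\mathrm{avg}}(\pi).\tag{2}$$

Now fix a realization and consider the second phase of $\pi^-@\pi^*$. Each edge $e$ in this phase is picked under some $\psi\supseteq\psi_T\supseteq\dots\supseteq\psi_1$. If $e$ was valid at the start of round $s$, then Definition 1 with $A=\{e\}$ and the greedy choice give
$$\Delta(e\mid\psi)\le\frac{\Delta(e\mid\psi_s)}{\gamma}\le\frac{g_s}{\gamma}.\tag{3}$$
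We group these edges by the vertex of $\sigma^*$ at which they end.

*The first vertex.* The only edge of $E(\sigma^*)$ that can end at the first vertex $u$ is the self-loop $(u,u)$. If the second phase picks it, then $\pi^-$ did not select $u$, so the loop was valid in round $T$. It is also the first pick of the phase. Its gain is thus $\Delta((u,u)\mid\psi_T)\le g_T$.

*The other vertices.* Let $W$ be the set of the other vertices of $\sigma^*$ that have an incoming edge. If $\pi$ ran out of valid edges, then $W\subseteq\sigma$. Otherwise $|W|\le k-1\le|\sigma|$. In both cases there is an injection $b:W\to\sigma$ that fixes every vertex of $W\cap\sigma$.

Charge each edge ending at $v\in W$ to the round that appended $b(v)$. The edge was valid at the start of that round, because $v$ was either appended in that very round or never appended. Each round appends at most two vertices, so it is charged at most $2d_{\mathrm{in}}$ edges. By (3), these edges have total gain at most $\frac{2d_{\mathrm{in}}}{\gamma}\sum_s g_s$.

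Both bounds hold in every realization. Applying (1) and then (2),
$$f_{\mathrm{avg}}(\pi^*)\le f_{\mathrm{avg}}(\pi^-)+\mathbb E[g_T]+\frac{2d_{\mathrm{in}}}{\gamma}\,\mathbb E\Big[\sum_{s=1}^T g_s\Big]\le\Big(1+\frac{2d_{\mathrm{in}}}{\gamma}\Big)f_{\mathrm{avg}}(\pi).\qquad∎$$

### B.3 Proof of Theorem 2

Here $T$, $\psi_s$ and $g_s$ refer to $\pi'$, and we consider $\pi'@\pi^*$. Fix a realization. Counting hyperedges by their last vertex gives $|E(\sigma^*)|\le kd_{\mathrm{in}}$, and gives $|E(\sigma^*)|\le(k-r+1)d_{\mathrm{in}}$ if all hyperedges have $r$ vertices. Under either condition of the theorem,
$$|E(\sigma^*)|\le r\,d_{\mathrm{in}}\lfloor k/r\rfloor.$$

A hyperedge can become invalid only when a vertex to whose in-degree it contributes is appended. Hence a round invalidates at most $rd_{\mathrm{in}}$ hyperedges. Charge each hyperedge of $E(\sigma^*)$ that becomes invalid to the first round in which it does.

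Any remaining hyperedge is valid throughout. If one exists, then $\pi'$ stopped with $k-r<|\sigma|\le rT$, so $T\ge\lfloor k/r\rfloor$. The remaining hyperedges can therefore be distributed among the rounds so that no round is charged more than $rd_{\mathrm{in}}$ in total.

Every hyperedge was valid at the start of the round it is charged to. As in (3), the second-phase gain is at most $\frac{rd_{\mathrm{in}}}{\gamma}\sum_s g_s$. Lemma 1 gives $\mathbb E[\sum_s g_s]\le f_{\mathrm{avg}}(\pi')$, and (1) yields $f_{\mathrm{avg}}(\pi^*)\le(1+rd_{\mathrm{in}}/\gamma)f_{\mathrm{avg}}(\pi')$. ∎

## Appendix C: Proof of Proposition 3

**(a)** Let $k=3$ and let all states be deterministic. The graph has an edge $(u,v)$ and three further vertices, each with a self-loop. Set $h(\varnothing)=0$ and $h(A)=1+(|A|-1)/\gamma$ for nonempty $A\subseteq E$. Every unpicked edge has gain between $1$ and $1/\gamma$, so Definitions 1 and 2 hold. All four edges tie in the first round. Algorithm 1 may choose $(u,v)$ and then stops with value $1$. The three self-loops have value $1+2/\gamma$.

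**(b)** Let $k=2$, and let the edges be $(z,v_1),\dots,(z,v_n)$. The state of $z$ is a vector of $n$ independent bits, each equal to $1$ with probability $1/n$. The vertex $v_i$ has the fixed state $i$, and the state of $(z,v_i)$ is the $i$-th bit. Full vertex realizations and full edge realizations thus determine each other.

Let $h(A)$ count the edges of $A$ in state $1$. With $\Omega=E$, gains are additive and every unpicked edge has gain $1/n$. So Definitions 1 and 2 hold with $\gamma=1$, and $d_{\mathrm{in}}=1$. Algorithm 1 has expected value $1/n$. A policy that selects $z$, reads its state, and then selects a $v_i$ whose bit is $1$ whenever possible has expected value $1-(1-1/n)^n>1/2$. The ratio is below $2/n$.

**(c)** Let $r=3$ and $k=5$, with deterministic states. Take one hyperedge on three vertices with weight $1.1$, and five further vertices with self-loops of weight $1$. Let $h$ be total weight, so $\gamma=d_{\mathrm{in}}=1$. The policy $\pi'$ chooses the large hyperedge and stops, since $3>k-r$. Its ratio is $1.1/5<1/4=\gamma/(rd_{\mathrm{in}}+\gamma)$. ∎
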